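# Spectral Atoms Determine the Exact Expressive Power of Linear Graph Neural Networks on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear spectral Graph Neural Network (GNN) can output every signal on a graph if the graph operator has no repeated eigenvalue and the node features miss no frequency. On random graphs of bounded average degree the first condition fails, and it has been open how much expressive power remains. We determine it exactly, to first order, for the sparse stochastic block model. The outputs of filters of all degrees span $(1-\alpha)n+o(n)$ dimensions, where $\alpha$ is the total mass of the atoms of the limiting spectral measure. The optimal approximation error is the power that the target places on these atoms. The result holds at every average degree, for the adjacency matrix, the Laplacian and both standard normalisations. Except for the unnormalised Laplacian, a single constant feature attains the optimum, and no choice of $o(n)$ features improves on it. We also show that $\alpha<1$ exactly when the graph has a giant component. The proof uses the small trees hanging from a sparse graph as random rank-one perturbations.

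## 1 Introduction

Spectral GNNs predict node labels by applying a learned polynomial of a graph operator to the node features (Defferrard et al., 2016; Chien et al., 2021). Their basic expressivity guarantee is due to Wang and Zhang (2022). Even without non-linearities, such a network can produce any prediction, provided that the normalised Laplacian has no repeated eigenvalue and the features contain every frequency. The evidence for these conditions is empirical and mixed. Wang and Zhang find violations to be rare on benchmarks, whereas Lu et al. (2024) find repeated eigenvalues common enough to limit performance.

Two examples show the difficulty on sparse graphs. First, two leaves with a common neighbour carry an eigenvector, and its eigenvalue is the same for every such pair. A random graph of bounded average degree has linearly many of these pairs. Its limiting spectral measure therefore has atoms, and a positive fraction of all signals is out of reach.

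Second, the limiting measure alone guarantees nothing. Take $\sqrt n$ disjoint copies of one sparse random graph on $\sqrt n$ nodes. This graph has the same local statistics and the same limiting measure as a random graph on $n$ nodes. Yet filters applied to one feature span at most $\sqrt n$ dimensions.

A lower bound on expressive power must therefore separate individual eigenvalues. Random matrix theory does this for the adjacency matrix when the average degree exceeds a power of $\log n$ (Tao and Vu, 2017; Lopatto and Luh, 2021). It also does so for the Laplacian of dense graphs (Christoffersen et al., 2025), where the sparse case is posed as an open direction. Constant features are known to contain every adjacency frequency of $G(n,1/2)$ (O'Rourke and Touri, 2016). None of these results applies at bounded average degree. This leads to our questions:

*What fraction of all signals can a linear spectral GNN express on a sparse random graph? Is anything lost beyond the atoms? How does the answer depend on the features?*

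**Technical Contributions.** We prove that the atoms account for the whole loss, up to $o(n)$ dimensions (Theorem 3.3). The main step shows that almost all other eigenvalues are simple and are present in the features (Proposition 3.4). To our knowledge, the asymptotic number of distinct eigenvalues was not previously known even for the adjacency matrix of a supercritical Erdős–Rényi graph with constant average degree.

**Insights from Theory.** Section 4 draws three consequences. $(i)$ Random features and positional encodings bring no first-order gain until their number is proportional to $n$, and we find the exact gain of random features from that point on. $(ii)$ The benefit of a higher filter degree stops at $(1-\alpha)n$. $(iii)$ Expressive power becomes linear in $n$ at the giant component threshold, and the loss decays exponentially in the average degree.

## 2 Preliminaries

We first define the networks, the graph model and the error.

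**Notation.** We write $[K]=\{1,\dots,K\}$ and $t_+=\max(t,0)$. The $v$-th standard basis vector is $e_v$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

**Graph Data.** The graph $G$ has node set $V=[n]$, adjacency matrix $A$, degrees $d_i$ and degree matrix $D$. The subgraph induced by $U$ is $G[U]$. The features form a matrix $X\in\mathbb R^{n\times k}$ with columns $x_1,\dots,x_k$, and $x:=x_1$.

**GNNs as graph filters.** The graph operator is
$$S=R^{-1/2}\big(A+\operatorname{diag}(\varphi(d_i))\big)R^{-1/2},\qquad R=\operatorname{diag}(r(d_i)),$$
for any row of Table 1. We put $h_d(\lambda)=\lambda r(d)-\varphi(d)$. Shifting or rescaling $S$ does not change its set of polynomials, so the third row covers the normalised Laplacian.

*Table 1: Graph operators.*

| $S$ | Used by | $\varphi(d)$ | $r(d)$ |
|---|---|---|---|
| $A$ | sum aggregation | $0$ | $1$ |
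| $A-D$ | Laplacian filters | $-d$ | $1$ |
| $D^{-1/2}AD^{-1/2}$ | ChebNet, JacobiConv | $0$ | $\max(d,1)$ |
| $(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$ | GCN, GPR-GNN | $1$ | $d+1$ |

The outputs of all linear spectral GNNs form the space
$$\mathcal H=\Big\{\sum_{j=1}^k g_j(S)x_j:\ g_1,\dots,g_k\text{ real polynomials}\Big\}.$$
Its dimension is also the VC dimension of the node classifiers obtained by thresholding these outputs at zero.

**Statistical Framework.** Each node has a class $c(i)\in[q]$, and the fraction of nodes in class $c$ tends to $\pi_c$. Each pair $ij$ is an edge independently with probability $\kappa_{c(i)c(j)}/n$, for a symmetric matrix $\kappa$. Let $\varrho$ be the largest eigenvalue of $(\kappa_{cc'}\pi_{c'})$. The case $q=1$ is the Erdős–Rényi graph with average degree $\varrho$.

The empirical eigenvalue distribution of $S$ converges weakly in probability to a deterministic measure $\mu$ (Appendix B). Its *atomic mass* is
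$$\alpha=\sum_{\lambda\in\mathbb R}\mu(\{\lambda\}).$$

**Approximation Error.** Fix a bounded function $f\ge0$. We consider a target $y$ with power spectrum $f$, meaning $\mathbb E[yy^\top\mid G,X]=f(S)$. The choice $f\equiv1$ gives an isotropic target, while low-pass and high-pass choices model homophily and heterophily. The error of the best network is
$$\mathcal E_f=\frac1n\mathbb E\Big[\min_{\hat y\in\mathcal H}\|y-\hat y\|^2\,\Big|\,G,X\Big]=\frac1n\operatorname{Tr}\big((I-P_{\mathcal H})f(S)\big),$$
where $P_{\mathcal H}$ is the orthogonal projection onto $\mathcal H$. This trace is the misalignment score of Ayday et al. (2025), applied to the space of all outputs.

Let $m_\lambda$ be the multiplicity of $\lambda$ in $S$, and let $\Pi_\lambda$ be the projection onto its eigenspace. Each $\Pi_\lambda$ is a polynomial in $S$, so $\mathcal H$ is the direct sum of the column spaces of the matrices $\Pi_\lambda X$. Hence
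$$\mathcal E_f=\frac1n\sum_\lambda f(\lambda)\big(m_\lambda-\operatorname{rank}\Pi_\lambda X\big).\tag{1}$$

## 3 Exact Expressive Power at Bounded Average Degree

We make two assumptions.

**Assumption 3.1 (Sparse Block Model).** The parameters $q,\pi,\kappa$ do not depend on $n$, and all entries of $\pi$ and $\kappa$ are positive.

**Assumption 3.2 (One Usable Feature).** The first feature $x$ satisfies one of the following.

- (a) Its entries are independent of each other and of $G$. For some class and some fixed $\gamma>0$, every node $i$ of that class has $\sup_t\mathbb P(x_i=t)\le1-\gamma$.
- (b) We have $x_i=\xi_{c(i)}$ for a fixed non-zero $\xi\in\mathbb R^q$. If $S=A-D$, then $\xi$ is not constant.

Case (a) covers the Gaussian features of the contextual block model (Deshpande et al., 2018), random binary features and randomly revealed labels. Case (b) covers featureless graphs, where $x=\mathbf 1$. Its exception is necessary because $(A-D)\mathbf 1=0$. The other columns of $X$ are arbitrary and may depend on $G$.

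**Theorem 3.3 (Expressive Power of Linear Spectral GNNs).** *Under Assumptions 3.1 and 3.2, if $k=o(n)$, then in probability*
$$\frac{\dim\mathcal H}{n}\to1-\alpha,\qquad \mathcal E_f\to\sum_{\lambda}f(\lambda)\,\mu(\{\lambda\}).$$
*The number of distinct eigenvalues of $S$, divided by $n$, also tends to $1-\alpha$.*

The networks $g(S)Xw$ of Wang and Zhang (2022) include all filters of $x$ and have their outputs in $\mathcal H$. They therefore have the same limiting error.

Call an eigenvalue *resolved* if it is simple and its eigenvector is not orthogonal to $x$. Resolved eigenvalues contribute nothing to (1). The theorem, proved in Appendix E, rests on the following statement.

**Proposition 3.4 (Finitely Many Eigenvalues Carry Almost All the Loss).** *Under Assumptions 3.1 and 3.2, for every $\delta>0$ there is a finite set $\Lambda\subset\mathbb R$, independent of $n$, such that for all large $n$*
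$$\mathbb E\sum_{\lambda\notin\Lambda,\ \lambda\text{ unresolved}}m_\lambda\le\delta n .$$

The proof, in Appendix D, detaches linearly many small trees from $G$ and puts them back one at a time. Each tree acts as a rank-one perturbation of random strength at a random node. It usually lowers the multiplicity of an eigenvalue whose eigenspace is non-zero at that node. It raises a multiplicity for at most one value of the strength. Eigenspaces with large support thus shrink, and those with small support are handled by an expansion argument.

## 4 Insights via Expressive Power: What Limits a Linear Spectral GNN?

We now vary the features, the filter degree and the graph. Assumption 3.1 holds throughout, and the proofs are in Appendix F.

### 4.1 Width: When More Features Help

Adding random features or positional encodings is a common way to increase expressive power. By Theorem 3.3, adding $o(n)$ of them leaves the limiting error unchanged. A proportional number does help.

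**Corollary 4.1 (Error as a Function of Width).** *Let the entries of $X$ have densities and be independent of each other and of $G$. If $k\ge1$ and $k/n\to\beta\ge0$, then in probability*
$$\mathcal E_f\to\sum_\lambda f(\lambda)\big(\mu(\{\lambda\})-\beta\big)_+.$$

The isotropic error therefore vanishes exactly when the number of channels per node reaches the mass of the largest atom.

### 4.2 Depth: When Higher Degrees Stop Helping

**Corollary 4.2 (Error as a Function of Filter Degree).** *Let $k=1$ and let Assumption 3.2 hold. If only filters of degree less than $J$ are allowed and $J/n\to\beta$, then the isotropic error tends to $\max(1-\beta,\alpha)$ in probability.*

Each coefficient adds one dimension until degree $(1-\alpha)n+o(n)$. In particular, for $S=A$ this is the rank of the walk matrix $[\mathbf 1,A\mathbf 1,\dots,A^{n-1}\mathbf 1]$.

### 4.3 Sparsity: How Large Is the Loss

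**Corollary 4.3 (Threshold for Linear Expressive Power).** *For each operator in Table 1, we have $\alpha>0$, and $\alpha<1$ if and only if $\varrho>1$. For the Erdős–Rényi graph,*
$$e^{-\varrho}\le\alpha\le(1+o(1))\,\varrho e^{-\varrho}\qquad\text{as }\varrho\to\infty.$$

Whether repeated eigenvalues look rare thus depends on how they are counted. When $\varrho>1$, they form a vanishing fraction of the distinct values by Proposition 3.4, yet they occupy a fraction $\alpha$ of the dimensions.

## 5 Conclusion

We have determined the first-order expressive power of linear spectral GNNs on sparse block models.

> **Key Theoretical Insights**
> 1. The expressible fraction of signals equals the mass of the continuous part of the limiting spectrum.
> 2. One usable feature achieves this fraction, and $o(n)$ features cannot exceed it.
> 3. The fraction is positive exactly when there is a giant component.

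These results concern approximation. They do not bound the number of labels or the numerical precision needed to learn a filter. They also allow $o(n)$ exceptional eigenvalues outside the atoms. Random regular graphs have no hanging trees and would need a different argument.

## Appendix A: Related Work

**Expressivity of Spectral GNNs.** Wang and Zhang (2022) give sufficient conditions for universality on a fixed graph. Lu et al. (2024) tie expressive power to the number of distinct eigenvalues. We compute that number for a random graph model and control the missing frequencies as well.

**Spectra of Sparse Graphs.** For the adjacency matrix of a sparse Erdős–Rényi graph, Bordenave and Lelarge (2010) describe $\mu$, Bordenave et al. (2011) compute its atom at zero, and Salez (2020) describes general atoms. Bordenave et al. (2017) prove that it has a continuous part exactly when $\varrho>1$, which Corollary 4.3 extends. Convergence of atoms goes back to Lück (1994) and Abért et al. (2013), and gives the upper bound on $\dim\mathcal H$. These results concern the limit measure. By the second example in Section 1, they do not give the matching lower bound.

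**Proof Techniques.** Rank-one perturbations give simplicity of eigenvalues in the Anderson model with continuous potentials (Simon, 1994). Our graph has no potential, and hanging trees take its place. Exchanging hanging trees is a device of Schwenk (1973), who used it to preserve the spectrum. Costello et al. (2006) control the corank of one matrix by an exponential potential function. We use such a function for all eigenvalues at once.

## Appendix B: The Limiting Spectrum and Its Atoms

We use three standard facts. For the first two, see Bollobás et al. (2007) and van der Hofstad (2024). The third follows from Chebyshev's inequality.

- **(G1)** For each fixed radius, the empirical distribution of class-labelled neighbourhoods converges in probability to that of a Galton–Watson tree. The root has class distribution $\pi$, and a node of class $c$ has $\operatorname{Poisson}(\kappa_{cc'}\pi_{c'})$ children of class $c'$.
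- **(G2)** If $\varrho\le1$, this tree is almost surely finite. If $\varrho>1$, then w.h.p. $G$ has a component of linear size.
- **(G3)** W.h.p. $\sum_i(d_i+1)^2\le C_0n$, for a constant $C_0\ge1$.

To see that $\mu$ exists, restrict $S$ to the nodes of degree at most $N$. This submatrix has norm at most $2N+1$, and the moments of its eigenvalue distribution converge by (G1). By interlacing and (G3), its eigenvalue counting function differs from that of $S$ by at most $C_0n/N^2$. Now let $N\to\infty$.

The Mahler measure of $F=a\prod_i(t-\lambda_i)$ is $\mathsf M(F)=|a|\prod_i\max(1,|\lambda_i|)$. It is multiplicative, and it is at least one for non-zero integer polynomials. The next lemma is a form of Lück approximation.

**Lemma B.1 (Multiplicities of Roots).** *Fix $C$. Let $F_n$ be real-rooted integer polynomials of degree $n$ with $\mathsf M(F_n)\le e^{Cn}$ and root multiplicities $m_\lambda$.*

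1. *For each $\eta>0$, all roots with $m_\lambda\ge\eta n$ lie in a finite set depending only on $C$ and $\eta$.*
2. *If the root distributions converge weakly to $\nu$, then $m_\lambda/n\to\nu(\{\lambda\})$ for every $\lambda$.*

*Proof.* Write $F_n$ as an integer times $\prod_ip_i^{k_i}$, with pairwise coprime irreducible integer polynomials $p_i$ of degrees $n_i\ge1$. If $k_i\ge\eta n$, then $n_i\le1/\eta$ and $\mathsf M(p_i)\le e^{C/\eta}$. The coefficients of $p_i$ are then bounded, which proves (1).

Put $\chi(s,t)=|s-t|/(2\max(1,|s|)\max(1,|t|))$, so that $\chi(s,t)\le\min(1,|s-t|)$. The resultant of $p_i,p_j$ for $i\ne j$, and the discriminant of $p_i$, are non-zero integers. Hence, for all $i,j$,
$$\prod_{p_i(s)=p_j(t)=0,\ s\ne t}\chi(s,t)\ \ge\ 2^{-n_in_j}\,\mathsf M(p_i)^{-n_j}\,\mathsf M(p_j)^{-n_i}.$$
Raise this to the power $k_ik_j$ and multiply over $i,j$. For every interval $I$ of length $\delta<1$, we obtain
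$$\sum_{s\ne t\in I}m_sm_t\le\frac{(2C+1)n^2}{\log(1/\delta)}.\tag{2}$$

Weak convergence gives $\limsup m_\lambda/n\le b:=\nu(\{\lambda\})$. Suppose $b>0$, and let $I$ be open and centred at $\lambda$. It contains $N\ge(b-o(1))n$ roots, counted with multiplicity. The left side of (2) is at least $N^2-N\max_{s\in I}m_s$, so
$$\max_{s\in I}\frac{m_s}{n}\ge b-\frac{2C+1}{b\log(1/\delta)}-o(1).$$
For small $\delta$ and large $n$, the maximiser lies in the finite set given by (1) with $\eta=b/2$. For small $\delta$, that set meets $I$ in no point other than $\lambda$. Letting $\delta\to0$ proves (2). ∎

The polynomial $\det R\cdot\det(\lambda I-S)=\det(\operatorname{diag}(h_{d_i}(\lambda))-A)$ has integer coefficients. The logarithm of its Mahler measure is at most
$$\log\det R+\operatorname{Tr}S^2\le2\sum_i(d_i+1)^2.$$
So Lemma B.1 applies, with $C=2C_0$, to every graph satisfying the bound in (G3). Passing to almost surely convergent subsequences gives
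$$m_\lambda/n\to\mu(\{\lambda\})\quad\text{in probability, for every }\lambda.\tag{3}$$

## Appendix C: Sets That Cannot Support an Eigenvector

A node outside the support of an eigenvector cannot have exactly one neighbour in that support. We call a node outside $U$ with exactly one neighbour in $U$ a *unique neighbour* of $U$.

**Lemma C.1 (A Gap in Support Sizes).** *There is $\varepsilon_0>0$ such that every $\varepsilon\in(0,\varepsilon_0]$ admits $\zeta\in(0,1)$ with the following property. W.h.p., every set $U$ with $\varepsilon n\le|U|\le4\varepsilon n$ has more than $\zeta n$ unique neighbours or induces more than $\zeta n$ components.*

*Proof.* Consider a set $U$ of size $s\in[\varepsilon n,4\varepsilon n]$ that induces at most $\zeta n$ components.

Suppose $\varrho\le1$. At least $\varepsilon n/2$ nodes of $U$ lie in components of $G$ of size at least $\varepsilon/(2\zeta)$. For small $\zeta$, (G1) and (G2) exclude this w.h.p.

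Now suppose $\varrho>1$. We first find $\eta\in(0,1)$, independent of $\varepsilon$, such that w.h.p. every such $U$ has more than $\eta s$ outside neighbours.

Let $u$ be the positive right eigenvector of $(\kappa_{cc'}\pi_{c'})$, with smallest entry $1$ and largest entry $u^*$. Give node $i$ the weight $u_{c(i)}$. Fix a set of starting nodes and a set of positions in $[2s]$. Explore from the starting nodes, at each step taking one node from a queue and revealing its edges to undiscovered nodes. New nodes join the queue unless their position in the order of discovery is one of the fixed positions. Let $Z_j$ be the weight discovered at step $j$ minus the weight of the node processed.

For small $\varepsilon_0$ and large $n$, as long as at most $8\varepsilon n$ nodes have been discovered, $Z_j$ has conditional mean at least $(\varrho-1)/2$. It also has bounded conditional second moment and satisfies $Z_j\ge-u^*$. Since $e^{-t}\le1-t+t^2$ for $t\ge-1$, there are $\theta,b>0$, independent of $\varepsilon$, with
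$$\mathbb E[e^{-\theta Z_j}\mid\text{past}]\le e^{-b}.$$

Suppose $U$ has at most $\eta s$ outside neighbours. Choose one starting node in each of its components, and choose the positions at which outside neighbours are discovered. The exploration then processes exactly $U$, discovers at most $2s$ nodes, and has $\sum_{j\le s}Z_j\le\eta su^*$. By Markov's inequality and a union bound over both choices, the probability that such a $U$ exists is at most
$$(e/\zeta)^{\zeta n}\,(2e/\eta)^{\eta s}\,e^{\theta\eta u^*s-bs}.$$
Choose $\eta$ so that the last two factors have product at most $e^{-bs/2}$. Then choose $\zeta\le\eta\varepsilon/8$ so that the first factor is at most $e^{b\varepsilon n/4}$. The sum over $s$ tends to zero, as required.

Suppose now that $U$ also has at most $\zeta n$ unique neighbours. Then at least $\lceil\eta s/2\rceil$ outside nodes have two or more neighbours in $U$. Adding that many to $U$ gives a set of $j\in[\varepsilon n,6\varepsilon n]$ nodes spanning at least
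$$s-\zeta n+2\lceil\eta s/2\rceil\ge(1+\eta/4)j$$
edges. The expected number of such sets of size $j$ is at most
$$(en/j)^j\,(e\kappa_{\max}j/n)^{(1+\eta/4)j}\le2^{-j},$$
after decreasing $\varepsilon_0$. Summing over $j$ completes the proof. ∎

## Appendix D: Proof of Proposition 3.4

The vector $\psi=R^{1/2}z$ satisfies $S\psi=\lambda\psi$ exactly when
$$\sum_{j\sim i}z_j=h_{d_i}(\lambda)\,z_i\qquad\text{for all }i.\tag{4}$$
We call such a $z$ a *solution*. With $\rho_d=\sqrt{r(d)}$, we have $\langle x,\psi\rangle=\sum_i\rho_{d_i}x_iz_i$.

Fix $\varepsilon\le\min(\varepsilon_0,1/4)$ and take $\zeta$ from Lemma C.1. Choose integers $L,M,K$ with
$$L\ge2(1+C_0)/\zeta,\qquad(1-\varepsilon)^M\le\varepsilon,\qquad K\ge\max(8/\varepsilon^2,\,3M/\varepsilon).$$
In case (a) of Assumption 3.2, call the distinguished class $1$, and also require $C_1/\sqrt{\gamma K}\le\varepsilon$, where $C_1$ is the absolute constant in Section D.5. We prove the proposition with $\delta=23\varepsilon$.

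### D.1 Legs and Spiders

A *leg* is a path attached by one end to a node $w$, with no other edges. We use three kinds.

1. One node of class 1.
2. Two nodes of class 1.
3. In case (b) with non-constant $\xi$, one node of a fixed class $c$ with $\xi_c\ne\xi_1$. Otherwise, three nodes of class 1.

For all but finitely many $\lambda$, equation (4) on a leg of kind $j$ determines $z$ on the leg from $z_w$. Write $s_j(\lambda)z_w$ for the value at the node adjacent to $w$. In case (b), write $t_j(\lambda)z_w$ for the contribution of the leg to $\langle x,\psi\rangle$. Both $s_j$ and $t_j$ are rational functions.

**Lemma D.1 (Legs Are Distinguishable).** *The function $s_2-s_1$ is not identically zero. In case (b), neither is*
$$\Delta=(s_2-s_1)(t_3-t_1)-(s_3-s_1)(t_2-t_1).$$

*Proof.* Starting from the free end of a leg, (4) gives the successive values
$$y_0=1,\qquad y_1=h_1,\qquad y_2=h_2y_1-y_0,\qquad y_3=h_2y_2-y_1.$$
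Thus $s_1=y_0/y_1$ and $s_2=y_1/y_2$. The numerator of $s_2-s_1$ is $y_1^2-y_0y_2=h_1^2-h_1h_2+1$. For the four rows of Table 1, it equals $1$, $-\lambda$, $1-\lambda^2$ and $1+\lambda-2\lambda^2$.

If $\xi$ is not constant, then $s_3=s_1$ and $t_3-t_1=\rho_1(\xi_c-\xi_1)/h_1$, so $\Delta\not\equiv0$.

If $\xi$ is constant, scale it to $1$. The function $\Delta$ is the determinant with rows $(1,s_j,t_j)$. Multiplying row $j$ by $y_j$ gives $(y_j,\ y_{j-1},\ \rho_1+\rho_2\sum_{1\le i<j}y_i)$. Add row 1 to row 3 and subtract $h_2$ times row 2. This yields
$$y_1y_2y_3\,\Delta=(h_1^2-h_1h_2+1)\big(\rho_1(2-h_2)+\rho_2(h_1-1)\big).$$
For the first, third and fourth rows of Table 1, the last factor equals $1$, $(2-\sqrt2)(1-\lambda)$ and $(3\sqrt2-2\sqrt3)(1-\lambda)$. The second row is excluded by Assumption 3.2. ∎

For $\omega\in[K]^2$, a *spider of shape $\omega$* is a root of class 1 with $3K$ legs. Of these, $\omega_1$ are of kind 2, $\omega_2$ are of kind 3, and the rest are of kind 1. A spider has at most $9K+1$ nodes and at least $K$ legs of kind 1. Put
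$$\sigma_\omega=3Ks_1+\omega_1(s_2-s_1)+\omega_2(s_3-s_1).$$

### D.2 Revealing the Graph

Let $V'$ consist of the first $\varepsilon$ fraction of each class, rounded down, and reveal $G[V']$. This is again a sparse block model with positive parameters. By (G1), w.h.p. it has linearly many components that are spiders of each shape. Group them into linearly many disjoint *bundles*, each containing one spider of every shape.

Suppose exactly one edge leaves a bundle, and that it joins a root to a node $v\notin V'$, called the *anchor*. Each such outcome has probability proportional to $p_v/(1-p_v)$, where $p_v=\kappa_{1c(v)}/n$. Using an independent coin, declare the bundle *active* with probability
$$\frac{\min_u p_u/(1-p_u)}{p_v/(1-p_v)}.$$
Bundles are then active independently, with probability bounded away from zero. Given that a bundle is active, the shape of its attached spider and its anchor are uniform on $[K]^2\times(V\setminus V')$.

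There is therefore a constant $0<\tau\le\min(\zeta/2,\varepsilon/(10K^3))$ such that w.h.p. at least $T=\lfloor\tau n\rfloor$ bundles are active. Select the first $T$ of them. Let $B$ be their set of nodes and put $W=V\setminus B$. Then $|V'|$, $|B|$ and $T$ are all at most $\varepsilon n$.

Reveal every edge except the $T$ anchor edges. The $T$ pairs of shape and anchor are now independent and uniform. Next, reveal the pairs whose anchor is shared with another pair.

Call a node of $W$ *rough* if it is a shared anchor or has more than $L$ edges other than anchor edges. Call $U\subseteq W$ *admissible* if

- it has no unique neighbour in $W$, and
- each component of $G[U]$ has more than $L$ nodes or contains a rough node.

Admissibility is determined by what has been revealed, and it is preserved by unions.

In $G$, an admissible set has at most $T\le\zeta n$ unique neighbours. Under (G3), it induces at most $n/L+C_0n/L+T\le\zeta n$ components. By Lemma C.1, w.h.p. no admissible set has size in $[\varepsilon n,4\varepsilon n]$. On this event, let $Y$ be the union of all admissible sets of size at most $4\varepsilon n$. Adding these sets one at a time shows that $|Y|<\varepsilon n$.

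Finally, reveal the pairs whose anchor lies in $Y$. Each of the two rounds of revealing pairs reveals at most $2\varepsilon T$ of them in expectation. By Markov's inequality, with probability at least $1-8\varepsilon-o(1)$, all the events above hold and $T'\ge T/2$ pairs remain hidden. We may also require that the revealed graph $G_0$ satisfies the bound in (G3), since it is a subgraph of $G$.

From now on we condition on revealed information with these properties. The hidden shapes are independent and uniform. Independently of them, the hidden anchors are sampled uniformly without replacement from the nodes outside $V'$, $Y$ and the revealed anchors. Let $G_t$ be $G_0$ with the first $t$ hidden edges added, so that $G_{T'}=G$.

### D.3 The Exceptional Set

Let $\Lambda$ be the union of three finite sets, none of which depends on $n$.

1. The eigenvalues of all principal submatrices of the operator of any finite graph, taken on at most $L(9K+2)$ nodes whose degrees are at most $L(9K+2)$.
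2. The real zeros of $s_2-s_1$ and, in case (b), of $\Delta$.
3. The set in Lemma B.1(1) for $C=2C_0$ and $\eta=\varepsilon\tau/100$.

Let $\lambda\notin\Lambda$. By the first item, (4) is uniquely solvable on each leg and each spider, given the value at the node to which it is attached. Thus solutions vanish on unattached spiders. On a spider with root $w$ and anchor $v$, they satisfy
$$z_w=\frac{z_v}{h_{3K+1}(\lambda)-\sigma_\omega(\lambda)},\tag{5}$$
and they vanish on the whole spider if $z_v=0$. By the second item, $\sigma_\omega(\lambda)$ is injective in $\omega_1$ for fixed $\omega_2$. Hence
$$\sigma_\omega(\lambda)\text{ takes each value for at most }K\text{ of the }K^2\text{ shapes.}\tag{6}$$

Let $m_\lambda(t)$ be the multiplicity of $\lambda$ in $G_t$. Let $U_\lambda(t)$ be the set of nodes of $W$ at which some solution on $G_t$ is non-zero. Let $\ell_\lambda$ be the dimension of the space of solutions on $G_0$ that vanish on $W\setminus Y$. These solutions are supported on $Y\cup B$, and solutions for distinct eigenvalues are independent. Therefore
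$$\sum_\lambda\ell_\lambda\le2\varepsilon n.\tag{7}$$

**Lemma D.2 (Excess Multiplicity Forces Large Support).** *If $\lambda\notin\Lambda$ and $m_\lambda(t)>\ell_\lambda$, then each anchor added after time $t$ lies in $U_\lambda(t)$ with probability at least $\varepsilon$, conditionally on all earlier steps.*

*Proof.* A generic solution $z$ is non-zero on all of $U=U_\lambda(t)$. At a node of $W\setminus U$, any attached spider carries the value zero. By (4), that node cannot have exactly one neighbour in $U$.

Suppose a component of $G[U]$ has at most $L$ nodes, none of them rough. Each of these nodes has degree at most $L+1$ and carries at most one selected spider. The restriction of $R^{1/2}z$ to this component and its spiders is then an eigenvector of a submatrix from the first item. This contradicts $\lambda\notin\Lambda$, so $U$ is admissible.

If $|U|\le4\varepsilon n$, then $U\subseteq Y$. All solutions on $G_t$ then vanish at the first $t$ hidden anchors and on their spiders. They are therefore solutions on $G_0$, and $m_\lambda(t)\le\ell_\lambda$.

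Hence $|U|>4\varepsilon n$. Removing $V'$, $Y$ and all used anchors leaves at least $\varepsilon n$ nodes of $U$ available. ∎

### D.4 Repeated Eigenvalues

Consider the step from $G_t$ to $G_{t+1}$. Let $\omega$ be the shape, $v$ the anchor and $d$ its degree in $G_t$. Let $Q$ be the symmetric matrix $A-\operatorname{diag}(h_{d_i}(\lambda))$ of $G_t$, restricted to the nodes outside the current bundle. For $\lambda\notin\Lambda$, equation (5) gives
$$m_\lambda(t)=\dim\ker Q,\qquad m_\lambda(t+1)=\dim\ker(Q+g\,e_ve_v^\top),$$
where
$$g=\frac1{h_{3K+1}(\lambda)-\sigma_\omega(\lambda)}+h_d(\lambda)-h_{d+1}(\lambda).$$
Given $v$, each value of $g$ has probability at most $1/K$, by (6). There are two cases.

*Some $z\in\ker Q$ has $z_v\ne0$.* Every $z'$ in the new kernel satisfies $0=z^\top(Q+ge_ve_v^\top)z'=gz_vz'_v$. Unless $g=0$, the new kernel is $\{z'\in\ker Q:z'_v=0\}$, and the multiplicity falls by one.

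*Every $z\in\ker Q$ has $z_v=0$.* The multiplicity stays the same or rises by one. It rises only if $Qz=-ge_v$ for some $z$ with $z_v=1$. If also $Qz'=-g'e_v$ with $z'_v=1$, then $g=-z'^\top Qz=g'$. So at most one value of $g$ causes a rise.

Thus the multiplicity rises with probability at most $1/K$. If $m_\lambda(t)>\ell_\lambda$, Lemma D.2 shows that it falls with probability at least $\varepsilon(1-1/K)\ge\varepsilon/2$. Define
$$j_\lambda(t)=\big(m_\lambda(t)-\ell_\lambda-1\big)_+,\qquad\Psi_t=\sum_{\lambda\notin\Lambda}\big(2^{j_\lambda(t)}-1\big).$$
A term with $j_\lambda(t)=j\ge1$ has expected change at most
$$-\frac\varepsilon2\,2^{j-1}+\frac{2^j}K\le-\frac\varepsilon8\,2^j.$$
A term with $j_\lambda(t)=0$ can change only if $\lambda$ is already an eigenvalue of $G_t$. There are at most $n$ such terms, each with expected change at most $1/K$. Therefore
$$\mathbb E[\Psi_{t+1}\mid G_t]\le(1-\varepsilon/8)\Psi_t+n/K.$$
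The third item in the definition of $\Lambda$ gives $\Psi_0\le n2^{\varepsilon\tau n/100}$. For large $n$ and $T'-M\le t\le T'$, we have $t\ge\tau n/3$, and so
$$\mathbb E\Psi_t\le e^{-\varepsilon t/8}\Psi_0+\frac{8n}{\varepsilon K}\le\varepsilon n+o(1).$$

Call an eigenvalue $\lambda\notin\Lambda$ of $G_t$ *regular* if $m_\lambda(t)=1$ and $\ell_\lambda=0$, and *irregular* otherwise. An irregular eigenvalue has $\ell_\lambda+j_\lambda(t)\ge1$, so $m_\lambda(t)\le2(\ell_\lambda+j_\lambda(t))$. Using (7) and $j\le2^j-1$, we obtain
$$\mathbb E\sum_{\lambda\text{ irregular in }G_t}m_\lambda(t)\le6\varepsilon n+o(1)\qquad(T'-M\le t\le T').\tag{8}$$

### D.5 Missing Frequencies

It remains to count the regular eigenvalues of $G$ whose eigenvector is orthogonal to $x$.

First consider those whose solution vanishes at all of the last $M$ anchors. Such a solution is also a solution on $G_{T'-M}$. There, its eigenvalue is either irregular, or regular with a support that the next $M$ anchors all miss. By (8) and Lemma D.2, the expected number of these eigenvalues is at most
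$$6\varepsilon n+(1-\varepsilon)^Mn+o(1)\le7\varepsilon n+o(1).\tag{9}$$

We now show that the remaining ones number at most $\varepsilon n$ in expectation.

*Case (a).* Suppose a solution is non-zero at an anchor. By (5) and $s_1=1/h_1$, it is non-zero on at least $K$ nodes of class 1. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): a sum of $K$ independent variables, each with all atoms of mass at most $1-\gamma$, has all atoms of mass at most $C_1/\sqrt{\gamma K}$. Since $x$ is independent of $G$, each such eigenvector is orthogonal to $x$ with probability at most $\varepsilon$.

*Case (b).* Fix one of the last $M$ bundles, and condition on everything except its shape $\omega$. Let $v$ be its anchor. Let $Q(\lambda)$ now denote $A-\operatorname{diag}(h_{d_i}(\lambda))$ for $G$, restricted to the nodes outside this bundle. This matrix does not depend on $\omega$.

We count the pairs $(\omega,\lambda)$ with $\lambda\notin\Lambda$ that admit a solution with $z_v\ne0$ and $\langle x,\psi\rangle=0$. By (5), we may normalise its value at the root to $1$. Its restriction $z$ to the nodes outside the bundle then satisfies $Q(\lambda)z=-e_v$ and
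$$\begin{aligned}
\omega_1(s_2-s_1)+\omega_2(s_3-s_1)&=h_{3K+1}-z_v-3Ks_1,\\
\omega_1(t_2-t_1)+\omega_2(t_3-t_1)&=-\rho_{3K+1}\xi_1-\sum_i\rho_{d_i}x_iz_i-3Kt_1 .
\end{aligned}\tag{10}$$
The first line is (4) at the root, and the second is orthogonality to $x$.

The matrix $Q(\lambda)$ is singular for at most $n$ values of $\lambda$. Even at such a value, any two solutions of $Qz=-e_v$ agree at $v$, because $z_v=-z'^\top Qz=z'_v$. The first line of (10) then fixes $\sigma_\omega(\lambda)$. By (6), these values give at most $Kn$ pairs.

For all other $\lambda$, we have $z=-Q(\lambda)^{-1}e_v$. Its entries are ratios of polynomials of degree at most $n$, with the common denominator $\det Q$. Since $\Delta(\lambda)\ne0$, Cramer's rule turns (10) into
$$\omega=(\Phi_1(\lambda),\Phi_2(\lambda)).$$
Here $\Phi_1,\Phi_2$ are rational functions of degree $n+O(1)\le2n$ that do not depend on $\omega$. Each $\lambda$ therefore occurs with at most one shape. If $\Phi_2$ is not constant, it takes a value in $[K]$ at no more than $2Kn$ points. If it is constant, at most $K$ shapes occur, each with at most $n$ eigenvalues.

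There are thus at most $3Kn$ pairs in total. Averaging over the $K^2$ shapes and summing over the $M$ bundles gives an expected count of at most $3Mn/K\le\varepsilon n$.

We now add this bound to (8) and (9). The event discarded in Section D.2 contributes at most $(8\varepsilon+o(1))n$. The total is at most $(22\varepsilon+o(1))n\le23\varepsilon n$ for large $n$. Since $\varepsilon$ can be arbitrarily small, the proposition follows. ∎

## Appendix E: Proof of Theorem 3.3

Fix $\delta>0$ and take $\Lambda$ from Proposition 3.4. Enlarge it so that the atoms of $\mu$ outside $\Lambda$ have total mass at most $\delta$.

For each $\lambda\in\Lambda$, we have $\operatorname{rank}\Pi_\lambda X\le k=o(n)$. By (3), the corresponding term of (1) tends to $f(\lambda)\mu(\{\lambda\})$. Outside $\Lambda$, resolved eigenvalues contribute zero, and the others contribute at most $\delta\sup f$ in expectation. Hence
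$$\limsup_{n\to\infty}\ \mathbb E\Big|\mathcal E_f-\sum_\lambda f(\lambda)\mu(\{\lambda\})\Big|\le2\delta\sup f .$$
Letting $\delta\to0$ proves the error formula. The dimension formula is the case $f\equiv1$.

If $k=1$ and $x$ is an independent standard Gaussian vector, then almost surely $\dim\mathcal H$ equals the number of distinct eigenvalues. This proves the last statement. ∎

## Appendix F: Proofs for Section 4

**Proof of Corollary 4.1.** For $\beta=0$, apply Theorem 3.3. Let $\beta>0$. Since $X$ has a density and is independent of $G$, almost surely $\operatorname{rank}\Pi_\lambda X=\min(m_\lambda,k)$ for every $\lambda$. Then (1) reads
$$\mathcal E_f=\sum_\lambda f(\lambda)\,(m_\lambda/n-k/n)_+ .$$
By Lemma B.1(1), w.h.p. only values in a fixed finite set contribute. Enlarge this set to contain every atom of mass greater than $\beta$, and apply (3) to each term. ∎

**Proof of Corollary 4.2.** If $S^jx$ lies in the span of $x,\dots,S^{j-1}x$, then that span is invariant under $S$ and equals $\mathcal H$. Filters of degree less than $J$ therefore span $\min(J,\dim\mathcal H)$ dimensions. The isotropic error is $1-\min(J,\dim\mathcal H)/n$, and Theorem 3.3 gives its limit. ∎

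**Proof of Corollary 4.3.** All isolated nodes give the same eigenvalue. By (G1) and (3),
$$\alpha\ge\sum_c\pi_c\exp\Big(-\sum_{c'}\kappa_{cc'}\pi_{c'}\Big)>0.$$
Components of size at most $N$ have their eigenvalues in a fixed finite set. If $\varrho\le1$, the limiting fraction of nodes in such components tends to one as $N\to\infty$. Hence $\alpha=1$ in that case.

For the upper bounds, we prove the following implication:
$$\text{if w.h.p. }G\text{ contains a path on at least }\beta n\text{ nodes, then }\alpha\le1-\beta.\tag{11}$$
This is an analogue of the line ensemble bound of Bordenave et al. (2017). We obtain it from the path interlacing argument of Godsil (1995).

For $U\subseteq V$, define the weighted matching polynomial
$$\mathfrak m_U(\lambda)=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{ij\in\mathcal M}S_{ij}^2\prod_{i\in U\text{ unmatched}}(\lambda-S_{ii}),$$
where $\mathcal M$ runs over the matchings of $G[U]$. We use three classical facts (Heilmann and Lieb, 1972; Godsil, 1981; see Spier, 2023, for the weighted form).

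1. The roots of $\mathfrak m_U$ are real and are interlaced by those of $\mathfrak m_{U-u}$.
2. Their counting measure is the sum over $u\in U$ of the root spectral measure of the tree of self-avoiding paths from $u$ in $G[U]$, with weights inherited from $S$.
3. For $u\ne v$, with $P$ running over the paths from $u$ to $v$,
$$\mathfrak m_{V-u}\,\mathfrak m_{V-v}-\mathfrak m_V\,\mathfrak m_{V-u-v}=\sum_P\Big(\prod_{ij\in P}S_{ij}^2\Big)\,\mathfrak m_{V\setminus P}^2.$$

Restrict to the nodes of degree at most $N$. All but $o(n)$ neighbourhoods of any fixed radius are trees. By the second fact, each power sum of the roots then agrees, up to $o(n)$, with the corresponding trace of the restricted operator. Interlacing removes the restriction, as in Appendix B. So the root distribution of $\mathfrak m_V$ tends to $\mu$.

The polynomial $\det R\cdot\mathfrak m_V$ has integer coefficients. By the second fact, its squared roots sum to $\operatorname{Tr}S^2$, so Lemma B.1 applies under (G3). The multiplicity $m'_\lambda$ of $\lambda$ in $\mathfrak m_V$ therefore satisfies $m'_\lambda/n\to\mu(\{\lambda\})$ in probability.

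By interlacing, the left side of the third fact vanishes at $\lambda$ to order at least $2m'_\lambda-2$. The right side is a positively weighted sum of squares of real polynomials. Hence every $\mathfrak m_{V\setminus P}$ vanishes there to order at least $m'_\lambda-1$. For every path $P$ and every finite set $\Lambda$, comparing degrees gives
$$\sum_{\lambda\in\Lambda}(m'_\lambda-1)\le n-|P|.$$
Dividing by $n$, taking the limit and enlarging $\Lambda$ proves (11).

Now let $\varrho>1$. We find a long path by depth-first search, following Krivelevich and Sudakov (2013). Choose $\varepsilon\le\varepsilon_0$ so that w.h.p. the largest component has more than $2\varepsilon n$ nodes. Search this component until the set $U$ of finished nodes has size $\lceil\varepsilon n\rceil$. The stack is a path $P$ that contains every outside neighbour of $U$. Every component of $G[U]$ sends an edge to $P$, so by (G3) there are at most
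$$\sum_{i\in P}d_i\le\sqrt{C_0n|P|}$$
of them. Either alternative of Lemma C.1 then gives $|P|\ge\zeta^2n/C_0$. By (11), $\alpha<1$.

Finally, Frieze (1986) proves that w.h.p. $G(n,\varrho/n)$ contains a cycle on at least $\big(1-(1+\epsilon(\varrho))\varrho e^{-\varrho}\big)n$ nodes, where $\epsilon(\varrho)\to0$ as $\varrho\to\infty$. Applying (11) gives the stated upper bound. ∎
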